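\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Anonymity Suffices:\\ The Minimax Rate of Adversarial Censoring for Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial censoring trains a representation on $k$ domains against a discriminator that tries to name the domain of each example. We determine what this buys on unseen domains. Let the discriminator be a linear layer on $p$ members of the predictor class, and let its accuracy be $\ell$ times chance. We prove that no predictor overfits the seen domains by more than a constant times
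\[
\sqrt{\frac{\ell}{k}}+\frac{\log(e\ell)}{p}+\frac{\log(e\ell)}{\sqrt{p\log(e+k/p)}},
\]
plus $\sqrt{(\log M)/k}$ if the encoder is one of $M$ candidates. The bound uses the discriminator's training accuracy and assumes nothing about the predictor class or the distribution on domains. For all $k,p,M$ and $\ell\ge2$, this expression, capped at one, is the minimax excess risk up to universal constants, and the adversarial estimator of Deng et al.\ attains it. With penalty weight $\lambda$, that estimator is uniformly consistent if and only if $\lambda\to0$, $k\lambda\to\infty$ and $p/\log(1/\lambda)\to\infty$. We also bound the fraction of unseen domains on which a predictor fails. Finally, we find the exact, and exponentially weaker, guarantee given by a linear probe.
\end{abstract}

\section{Introduction}

Suppose that a consortium of hospitals builds a diagnostic rule for clinics that contributed no data. Patients may be plentiful, but hospitals are few. A flexible predictor can fit the peculiarities of every participating site, and more patients from the same sites will not expose the mistake.

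A popular remedy is to censor the site: records are encoded so that an adversary has trouble telling which hospital produced them. The censoring is rarely complete, and it often should not be. If disease prevalence differs between hospitals, then an accurate diagnosis itself says something about the hospital. Suppose, then, that the adversary still succeeds at twice the rate of blind guessing, or at ten times that rate. Has anything been gained? How large must the adversary be, and how heavily should its success be penalized?

Deng, Ding, Dwork, Hong, Parmigiani, Patil and Sur \cite{deng} formalized this method for domains sampled from a distribution on domains, and found the limit of its adversarial loss. Their error bound for unseen domains, however, does not involve that loss. It assumes that every domain is close to a frequently sampled one. They left open the conditions under which censoring succeeds. We answer this question for their estimator, with matching upper and lower bounds.

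\paragraph{Approach.} We treat the adversarial loss as a measure of capacity. Suppose that a predictor class can overfit $k$ domains. Flip the labels of a random half of the domains, fit a predictor, and repeat $p$ times. The outputs of the $p$ predictors on one example then form a noisy copy of the sequence of flips applied to its domain, and a linear layer can decode it. So if no small discriminator identifies the domain, no predictor overfits. This requires only that the discriminator's accuracy be small. It need not be close to the chance level $1/k$.

\paragraph{Contributions.} Section~\ref{sec:learning} shows that the training value of the adversarial loss certifies the error on unseen domains, for every predictor class (Theorems~\ref{thm:trace} and~\ref{thm:cert}). Our main result, Theorem~\ref{thm:minimax}, gives the minimax excess risk in all four parameters and shows that the estimator of \cite{deng} attains it. Theorem~\ref{thm:iff} gives necessary and sufficient conditions for its uniform consistency. Section~\ref{sec:unseen} obtains low error on nearly every individual domain. Section~\ref{sec:weak} characterizes what is lost when the discriminator has no hidden layer, and shows that the certificate fails for cross-entropy.

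\paragraph{Related Work.} Domain-adversarial training is due to Ganin et al.\ \cite{ganin}, and the objective in \cite{deng} derives from fair representation learning \cite{madras}. The usual analyses add to the training error a discrepancy between encoded domains: an $\mathcal H$-divergence \cite{bendavid,albuquerque,sicilia} or a mutual information \cite{dong}. That term does not decay with $k$, so these bounds need near-invariance, which conflicts with accuracy when base rates differ \cite{zhao}. Our bounds can tend to zero even when some encoded domains have disjoint supports.

Gouk et al.\ \cite{gouk} bound the error through a Rademacher complexity over domains, and argue that empirical risk minimization (ERM) is nearly optimal in several general settings. Dwork, Hu and Shao \cite{dhs} characterize the number of domains needed by a domain shattering dimension; see \cite{dgh} for adversarially chosen domains. These works do not connect their complexity measures to a discriminator. We bound both measures by the adversarial loss, and in our setting both ERM and the min-max ERM of \cite{dhs} can fail.

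For an unrestricted discriminator, the logarithm of the adversarial loss is the maximal leakage \cite{issa}. The term $\sqrt{\ell/k}$ then follows from a Cauchy--Schwarz argument familiar from the study of copies of $\ell_1$ in $L_1$ \cite{dor}. That argument says nothing about a trained discriminator, since an unrestricted one identifies every point of a sample with distinct encodings. Our discriminator borrows its correlation score from tracing attacks \cite{tardos,dssuv}, and its random thinning from isolation arguments \cite{vv}. One lower bound uses the likelihood ratio argument behind the Laplace mechanism \cite{dmns}.

\section{Formal setup}

A domain is a distribution on $\cX\times\{\pm1\}$, and $\mu$ is an arbitrary distribution on domains. We draw $\cD_1,\dots,\cD_k$ independently from $\mu$ and take $n$ independent examples from each. Let $\hat\cD_i$ be the empirical distribution of the $i$th sample. We allow $n=\infty$, meaning $\hat\cD_i=\cD_i$. For a classifier $h$, put
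\[
\err_\cD(h)=\bP_{(x,y)\sim\cD}(h(x)\ne y),\qquad \err_\mu(h)=\bE_{\cD\sim\mu}\,\err_\cD(h),\qquad \herr(h)=\frac1k\sum_{i=1}^k\err_{\hat\cD_i}(h).
\]
The \emph{correlation} of $h$ is $\bE[y\,h(x)]$, which is one minus twice its error. The letters $c,C$ denote positive universal constants that may change from line to line. Logarithms are natural unless a base is shown. We assume that suprema are measurable and that the minimum in \eqref{eq:est} is attained.

\paragraph{Algorithm.} Let $\Phi$ be a set of at most $M$ encoders $\phi:\cX\to\cZ$. For a network, $\log_2M$ is the number of bits in its trainable weights, and for a frozen encoder $M=1$. Let $\cF$ be \emph{any} class of predictors $f:\cZ\to\{\pm1\}$. As in \cite{deng}, a discriminator is a feature map followed by a linear layer with one output, or \emph{head}, per seen domain. We use $p$ predictors as the features:
\[
\psi(z)=W\zeta(z)+B,\qquad \zeta=(f_1,\dots,f_p)\in\cF^p,\quad W\in\bR^{k\times p},\quad B\in\bR^k .
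\]
We call $p$ the width. The guess $\pi\psi(z)$ is the index of the largest entry, with ties going to the smallest index. Since $\zeta$ takes finitely many values, the random tie-breaking of \cite{deng} gives the same loss below.

\paragraph{Loss function.} For distributions $P_1,\dots,P_k$ on $\cZ\times\{\pm1\}$, the adversarial loss is
\[
L(P_{1:k})=\sup_\psi\sum_{i=1}^kP_i\big(\pi\psi(z)=i\big)\in[1,k].
\]
It is the best accuracy divided by the chance level, and it does not depend on the labels. Write $\phi(\cD)$ for the law of $(\phi(x),y)$, and let $\hat L(\phi)=L(\phi(\hat\cD_1),\dots,\phi(\hat\cD_k))$. The estimator of \cite{deng} is
\begin{equation}\label{eq:est}
(\hat f_\lambda,\hat\phi_\lambda)\in\arg\min_{f\in\cF,\,\phi\in\Phi}\ \herr(f\circ\phi)+\lambda\hat L(\phi),\qquad \hat h_\lambda=\hat f_\lambda\circ\hat\phi_\lambda .
\end{equation}

\begin{definition}
An encoder $\phi$ is \emph{$\ell$-censoring} if $L(\phi(\cD_1),\dots,\phi(\cD_k))\le\ell$ almost surely. When $\Phi$ contains such an encoder, $\opt_\ell$ denotes the infimum of $\err_\mu(f\circ\phi)$ over $f\in\cF$ and $\ell$-censoring $\phi\in\Phi$.
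\end{definition}

\begin{remark}\label{rem:dom}
Suppose that for each $\zeta$ there is a probability measure $Q$ such that the law of $\zeta(\phi(x))$ is at most $\ell Q$ in every domain. Then $\phi$ is $\ell$-censoring, because the decision regions are disjoint. Thus an invariant encoder is $1$-censoring. An encoder that is invariant given the label is $2$-censoring, whatever the base rates. If the encoded domains are arbitrary mixtures of the same $m$ subpopulations, the encoder is $m$-censoring.
\end{remark}

\section{Theoretical Results}

All proofs are in Supplementary Section~\ref{sec:proofs}.

\subsection{Learning theoretic analysis}\label{sec:learning}

The ability of $\cF$ to overfit a list of domains is measured by the Rademacher complexity
\[
R(P_{1:k})=\bE_\sigma\sup_{f\in\cF}\frac1k\sum_{i=1}^k\sigma_i\,\bE_{P_i}[y f(z)],
\]
where $\sigma$ is uniform on $\{\pm1\}^k$. Define the rate
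\[
r(k,p,\ell)=\sqrt{\frac{\ell}{k}}+\frac{\log(e\ell)}{p}+\frac{\log(e\ell)}{\sqrt{p\log(e+k/p)}} .
\]

\begin{theorem}[Overfitting implies identification]\label{thm:trace}
There is a universal constant $C_0$ such that for all $\cF,k,p$ and $P_1,\dots,P_k$, with $L=L(P_{1:k})$,
\[
R(P_{1:k})\le C_0\min\Big\{r(k,p,L),\ \sqrt{L/k}+\sqrt{\log(eL)/p}\Big\}.
\]
\end{theorem}

The inequality is deterministic. It applies to empirical distributions, and it allows the relation between covariates and labels to differ arbitrarily across domains.

\paragraph{Non-asymptotic generalization bounds.} It follows that the two terms in the training objective together bound the test error.

\begin{theorem}\label{thm:cert}
For all $\mu,\cF,k,p$ and $1\le n\le\infty$, with probability at least $1-\delta$, every $f\in\cF$ and $\phi\in\Phi$ satisfy
\[
\err_\mu(f\circ\phi)\le\herr(f\circ\phi)+C_0\,r\big(k,p,\hat L(\phi)\big)+3\sqrt{\frac{\log(M/\delta)}{2k}} .
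\]
\end{theorem}

Neither $n$ nor the complexity of $\cF$ appears, because a class that overfits the sample also raises $\hat L$. The bound remains valid for any larger class of discriminators. Our main theorem shows that it leads to the optimal rate.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $k,p,M\ge1$ and $\ell\ge2$, and put
\[
\mathcal E=\min\Big\{1,\ r(k,p,\ell)+\sqrt{(\log M)/k}\Big\}.
\]
\begin{enumerate}
\item[(a)] Let $\Phi$ contain an $\ell$-censoring encoder. Suppose that $n=\infty$, or that $\cF$ has VC dimension $V$ and $n\ell\ge p(V+k)\log(2kn)$. Then for $\lambda=C_0\,r(k,p,\ell)/\ell$,
\[
\bE\,\err_\mu(\hat h_\lambda)-\opt_\ell\le C\mathcal E .
\]
\item[(b)] There are finite classes $\cF$ and $\Phi$, with $|\Phi|\le M$, for which the following holds. For every learner that is given $\cD_1,\dots,\cD_k$ exactly and outputs an arbitrary classifier $\hat h$, there is a $\mu$ under which all encoders are $\ell$-censoring and
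\[
\bE\,\err_\mu(\hat h)-\opt_\ell\ge c\,\mathcal E .
\]
\end{enumerate}
\end{theorem}

In particular, order $(\ell+\log M)/\varepsilon^2$ domains are necessary and sufficient for a small excess error $\varepsilon$, and width of order $\log(e\ell)/\varepsilon^2$ is enough. The complexity of the predictor is paid for in examples per domain, and never in domains. The complexity of the encoder must still be paid for in domains: our lower bound $\sqrt{(\log M)/k}$ uses only exactly invariant encoders.

\paragraph{Consistency.} The choice of $\lambda$ above depends on $\ell$. We now find all schedules that work for every $\ell$. Take $n=\infty$, weights $\lambda_k\in[0,1]$ and widths $p_k$. Call \eqref{eq:est} \emph{uniformly consistent} if, for all fixed $\ell$ and $M$,
\[
\limsup_{k\to\infty}\ \sup_{\mu,\Phi,\cF}\ \big(\bE\,\err_\mu(\hat h_{\lambda_k})-\opt_\ell\big)\le0,
\]
where the supremum is over instances with $|\Phi|\le M$ that contain an $\ell$-censoring encoder.

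\begin{theorem}\label{thm:iff}
The estimator \eqref{eq:est} is uniformly consistent if and only if
\[
\lambda_k\to0,\qquad k\lambda_k\to\infty,\qquad \frac{p_k}{\log(1/\lambda_k)}\to\infty .
\]
This holds for every way of choosing among minimizers. The conditions are already necessary for $\ell=M=2$ and finite $\cF$.
\end{theorem}

For example, $\lambda_k=k^{-1/2}$ and $p_k=\lceil\log^2(2k)\rceil$ work. Each condition excludes a different failure. A fixed weight trades accuracy for needless invariance. A weight of order $1/k$, which puts a fixed price on the discriminator's accuracy, is too small to stop overfitting. A narrow discriminator misses a spurious signal that is spread thinly over many features.

The proof also separates censoring from ERM. For every $k$ it gives an instance in which an invariant predictor has error $1/4$ on every domain and is optimal on none. Every pooled or min-max empirical risk minimizer has $\err_\mu=3/8$. Under the schedule above, the expected error of \eqref{eq:est} tends to $1/4$.

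\subsection{Generalization to unseen domains}\label{sec:unseen}

A small average error can hide domains on which the predictor fails. The adversarial loss also controls how many there are, which is the criterion studied in \cite{dhs}.

\begin{theorem}\label{thm:tail}
Fix $\tau\in[0,1]$ and $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, every pair $(f,\phi)$ with $\max_i\err_{\hat\cD_i}(f\circ\phi)\le\tau$ and $p\ge C\alpha^{-2}\log(e\hat L(\phi))$ satisfies
\[
\bP_{\cD\sim\mu}\Big(\err_\cD(f\circ\phi)>\tau+\alpha+\frac1n\Big)\le\frac{C\log^2(2k)}{k}\Big(\frac{\hat L(\phi)}{\alpha^2}+\log\frac{2M}\delta\Big).
\]
\end{theorem}

Suppose, for instance, that $n=\infty$ and that some predictor on an $\ell$-censoring encoder has error at most $\tau$ in every domain. Take $p\ge C\alpha^{-2}\log(e\ell)$, and choose any pair with $\hat L(\phi)\le\ell$ and error at most $\tau$ on each seen domain. After $\tilde O((\ell/\alpha^2+\log M)/\varepsilon)$ domains, it has error at most $\tau+\alpha$ on all but an $\varepsilon$ fraction of domains, whatever $\cF$ is.

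\subsection{Characterization of weaker adversaries}\label{sec:weak}

Our discriminator is one layer deeper than the predictor. To see whether this matters, let $\cX=\cZ=\bR^d$, let the encoder be the identity, and let $\cF$ consist of all affine threshold functions. Define $L^{\rm lin}$ like $L$, but with the \emph{linear probes} $\psi(z)=Wz+B$. With $n=\infty$, put
\[
\Delta(k,\ell)=\sup\ \bE\sup_{f\in\cF}\big(\err_\mu(f)-\herr(f)\big),
\]
where the outer supremum is over all $d$ and all $\mu$ with $L^{\rm lin}(\cD_{1:k})\le\ell$ almost surely.

\begin{theorem}\label{thm:probe}
Let $1<\ell\le k$, and let $b_k$ be the largest integer $b$ with $b2^b\le k$. Then
\[
\ell^{1/\log_2k}-1\le\Delta(k,\ell)\le(21\ell)^{1/b_k}-1 .
\]
Hence $\Delta(k,k^\theta)\to2^\theta-1$ for each $\theta\in(0,1]$, and $\Delta(k,\ell)=\Theta(1/\log k)$ for each fixed $\ell>1$.
\end{theorem}

So a linear probe does certify all linear classifiers, with no condition on dimension, norms or margins. But for $\ell=2$ it needs $\exp(\Theta(1/\varepsilon))$ domains to certify a gap of $\varepsilon$. With one hidden layer, $O(1/\varepsilon^2)$ domains suffice.

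Deng et al.\ also asked about cross-entropy. For our architecture, the analogue of Theorem~\ref{thm:cert} is false at every width. The reason is the convexity argument used in linear concept erasure \cite{leace}.

\begin{proposition}\label{prop:ce}
For all $k$ and $\varepsilon>0$ there is an instance with $M=1$ and $n=\infty$ with the following two properties. At every width, every discriminator has average softmax cross-entropy at least $\log k$, the value of blind guessing. Some predictor has $\herr=0$ and $\err_\mu\ge1-\varepsilon$.
\end{proposition}

\section{Discussion}

Censoring removes the complexity of everything after the censored layer from the number of domains required, and it removes nothing before that layer. This suggests that it is most useful with a frozen or lightly tuned encoder and a flexible predictor.

The results have three limitations. First, they concern the optimal value of the discriminator's problem, which gradient training may not reach. Second, \eqref{eq:est} is not the only optimal procedure: Theorem~\ref{thm:trace} also justifies fitting one predictor per encoder and selecting among them on held-out domains. Third, we have not optimized the sample size in Theorem~\ref{thm:minimax}(a) or the logarithms in Theorem~\ref{thm:tail}.

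\begin{thebibliography}{99}\small
\bibitem{albuquerque} I. Albuquerque, J. Monteiro, M. Darvishi, T. Falk and I. Mitliagkas. Generalizing to unseen domains via distribution matching. arXiv:1911.00804.
\bibitem{ahhm} N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
\bibitem{ab} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge, 1999.
\bibitem{leace} N. Belrose et al. LEACE: Perfect linear concept erasure in closed form. NeurIPS, 2023.
\bibitem{bendavid} S. Ben-David et al. A theory of learning from different domains. \emph{Machine Learning} 79, 2010.
\bibitem{deng} Z. Deng, F. Ding, C. Dwork, R. Hong, G. Parmigiani, P. Patil and P. Sur. Representation via representations: Domain generalization via adversarially learned invariant representations. arXiv:2006.11478.
\bibitem{dong} Y. Dong et al. How does distribution matching help domain generalization: An information-theoretic analysis. arXiv:2406.09745.
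\bibitem{dor} L. Dor. On projections in $L_1$. \emph{Annals of Mathematics} 102, 1975.
\bibitem{dgh} C. Dwork, A. Ghasemi and L. Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468.
\bibitem{dhs} C. Dwork, L. Hu and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{ganin} Y. Ganin et al. Domain-adversarial training of neural networks. \emph{JMLR} 17, 2016.
\bibitem{gouk} H. Gouk, O. Bohdal, D. Li and T. Hospedales. On the limitations of general purpose domain generalisation methods. arXiv:2202.00563.
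\bibitem{issa} I. Issa, A. Wagner and S. Kamath. An operational approach to information leakage. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{kb} R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica} 34, 1980.
\bibitem{madras} D. Madras, E. Creager, T. Pitassi and R. Zemel. Learning adversarially fair and transferable representations. ICML, 2018.
\bibitem{sicilia} A. Sicilia, X. Zhao and S. J. Hwang. Domain adversarial neural networks for domain generalization: When it works and how to improve. arXiv:2102.03924.
\bibitem{tardos} G. Tardos. Optimal probabilistic fingerprint codes. \emph{JACM} 55, 2008.
\bibitem{vv} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.
\bibitem{zhao} H. Zhao, R. Tachet des Combes, K. Zhang and G. Gordon. On learning invariant representations for domain adaptation. ICML, 2019.
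\end{thebibliography}

\appendix
\section{Supplementary: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:trace}}\label{sec:pftrace}

Choose any $f_\sigma\in\cF$ for each $\sigma\in\{\pm1\}^k$, and put $m_i(z)=\bE_\sigma[\sigma_if_\sigma(z)]$. Let $T=|m_I(z)|\in[0,1]$, where $I$ is uniform on $[k]$ and $z$ is drawn from $P_I$. Then
\[
\bE_\sigma\frac1k\sum_i\sigma_i\bE_{P_i}[yf_\sigma(z)]=\frac1k\sum_i\bE_{P_i}[y\,m_i(z)]\le\bE T .
\]
The supremum of the left side over the choices of $f_\sigma$ is $R(P_{1:k})$, so it suffices to bound $\bE T$.

Let $q_\beta(u)$ be the probability that $p$ independent signs of mean $u$ have sum at least $\beta p$. It is nondecreasing in $u$.

\begin{lemma}\label{lem:code}
For all $\beta\in(0,1]$ and $t>0$,
\[
\bE\,q_\beta(T)\le\frac{2eL}{t}\Big(\frac pk+e^tq_\beta(0)\Big).
\]
\end{lemma}

\begin{proof}
Draw $\sigma^1,\dots,\sigma^p$ independently and uniformly from $\{\pm1\}^k$. Let $\zeta=(f_{\sigma^1},\dots,f_{\sigma^p})$, and let $W$ have rows $w_i=(\sigma^1_i,\dots,\sigma^p_i)$. The \emph{list} of $v\in\{\pm1\}^p$ is $\{j:w_j\cdot v\ge\beta p\}$. Let $J\ge1$ be the largest size of a list. For fixed $v$, the size is binomial with parameters $k$ and $q_\beta(0)$. Therefore $e^{t\bE J}\le\bE e^{tJ}\le2^p\exp(kq_\beta(0)e^t)$, and
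\begin{equation}\label{eq:J}
\bE J\le\big(p+ke^tq_\beta(0)\big)/t .
\end{equation}

Now fix $\sigma^1,\dots,\sigma^p$. Keep each head independently with probability $1/J$. Give kept heads bias $0$ and the others bias $-3p$. If $i$ is the only kept member of the list of $\zeta(z)$, then the discriminator guesses $i$. For a given member of the list, this has probability at least $J^{-1}(1-1/J)^{J-1}\ge1/(eJ)$. Each of these discriminators has value at most $L$, so
\[
\sum_iP_i\big(w_i\cdot\zeta(z)\ge\beta p\big)\le eJL .
\]
The same holds for $-W$, which has the same $J$.

For fixed $i$ and $z$, the score $w_i\cdot\zeta(z)=\sum_{a=1}^p\sigma^a_if_{\sigma^a}(z)$ is a sum of $p$ independent signs of mean $m_i(z)$. Adding the inequalities for $W$ and $-W$ and taking expectations gives
\[
k\,\bE\,q_\beta(T)\le\sum_i\bE_{P_i}\big[q_\beta(m_i(z))+q_\beta(-m_i(z))\big]\le2eL\,\bE J .
\]
Now apply \eqref{eq:J}.
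\end{proof}

\paragraph{Large values of $T$.} Let $4/\sqrt p\le u\le1$, and take $\beta=u/2$ and $t=pu^2/16\ge1$. Hoeffding's inequality gives $q_\beta(0)\le e^{-pu^2/8}$ and $q_\beta(u)\ge1/2$. By the lemma,
\[
\bP(T\ge u)\le4eL\Big(\frac{16}{ku^2}+e^{-pu^2/16}\Big).
\]
This also holds, trivially, for $u<4/\sqrt p$ and for $u>1$. We integrate it using $\int_0^\infty\min\{1,A/u^2\}\,du=2\sqrt A$. For every $a>0$ we obtain
\begin{equation}\label{eq:upper}
\bE(T-a)_+\le C\sqrt{L/k}+\frac{32eL}{pa}\,e^{-pa^2/16}.
\end{equation}
Write $\Lambda=\log(eL)\ge1$. The choice $a=4\sqrt{\Lambda/p}$ gives
\begin{equation}\label{eq:simple}
\bE T\le C\sqrt{L/k}+C\sqrt{\Lambda/p},
\end{equation}
which is the second bound in the theorem.

\paragraph{Small values of $T$.} Let $\kappa=\min\{p,\log(e+k/p)\}$. It remains to show that $\bE T\le C\sqrt{L/k}+C\Lambda/\sqrt{p\kappa}$. If $\kappa\le3136\Lambda$, this follows from \eqref{eq:simple}. Assume otherwise, and put $\beta=\frac17\sqrt{\kappa/p}$.

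We first bound $q_\beta(0)$ from below. Split $p$ uniform signs into $j=\lfloor\kappa/3\rfloor\ge\kappa/6$ blocks, each of size at least $p/(2j)$. By the Paley--Zygmund inequality, a block of size $b$ has sum at least $\sqrt b/2$ with probability at least $3/32>e^{-3}$. If all blocks do, the total is at least $\sqrt{jp/8}\ge\beta p$. Hence
\[
q_\beta(0)\ge e^{-\kappa}\ge\frac1{e+k/p}\ge\frac p{2k},
\]
where the last step uses $k/p\ge e$. The lemma with $t=1$ now gives $\bE\,q_\beta(T)\le26L\,q_\beta(0)$.

Let $0\le u\le\beta/2$. At a sign vector with sum $S\ge\beta p$, the likelihood ratio of mean $u$ against mean $0$ is
\[
(1-u^2)^{p/2}\Big(\frac{1+u}{1-u}\Big)^{S/2}\ge e^{-pu^2+\beta pu}\ge e^{\beta pu/2}.
\]
By monotonicity, $q_\beta(T)\ge q_\beta(0)\exp(\beta p\min\{T,\beta/2\}/2)$. Jensen's inequality yields
\[
\bE\min\{T,\beta/2\}\le\frac{2\log(26L)}{\beta p}\le\frac{C\Lambda}{\sqrt{p\kappa}}.
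\]
Finally, take $a=\beta/2$ in \eqref{eq:upper}. Since $pa^2/16=\kappa/3136>\Lambda$, we get $\bE(T-\beta/2)_+\le C\sqrt{L/k}+C/\sqrt{p\kappa}$. Adding the last two bounds completes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:cert} and~\ref{thm:minimax}(a)}\label{sec:pfupper}

Let $\hat R(\phi)=R(\phi(\hat\cD_1),\dots,\phi(\hat\cD_k))$, and define
\[
G_\phi=\sup_f\big(\err_\mu(f\circ\phi)-\herr(f\circ\phi)\big)-\hat R(\phi),\qquad G=\max_\phi G_\phi .
\]
The $\hat\cD_i$ are i.i.d., and $\bE\,\err_{\hat\cD_i}(h)=\err_\mu(h)$. Symmetrization therefore gives $\bE G_\phi\le0$; its factor $2$ cancels in passing from errors to correlations. Changing one $\hat\cD_i$ changes $G_\phi$ by at most $3/k$. By the bounded differences inequality, $G_\phi-\bE G_\phi$ is sub-Gaussian with variance proxy $9/(4k)$. Thus
\begin{equation}\label{eq:G}
\bP\Big(G>3\sqrt{\tfrac{\log(M/\delta)}{2k}}\Big)\le\delta,\qquad\bE G\le3\sqrt{\tfrac{\log M}{2k}} .
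\end{equation}
Theorem~\ref{thm:cert} follows by applying Theorem~\ref{thm:trace} to $\hat R(\phi)$.

For Theorem~\ref{thm:minimax}(a), note that on $L\ge1$ the function $r(k,p,L)$ increases and $r(k,p,L)/L$ decreases. So $C_0r(k,p,L)\le\lambda(L+\ell)$ for all $L\ge1$. For any $f$ and any $\ell$-censoring $\phi$, it follows that
\[
\err_\mu(\hat h_\lambda)\le\herr(\hat h_\lambda)+\lambda\hat L(\hat\phi_\lambda)+\lambda\ell+G\le\herr(f\circ\phi)+\lambda\hat L(\phi)+\lambda\ell+G .
\]
By \eqref{eq:G}, it suffices to show that $\bE\hat L(\phi)\le C\ell$. For $n=\infty$ this holds by definition.

For finite $n$, condition on the domains. Let $a_{ij}(\psi)$ indicate a correct guess on the $j$th example of domain $i$, and define $a'_{ij}(\psi)$ likewise on an independent sample. Since $\sum_{i,j}\bE a'_{ij}(\psi)\le n\ell$ for every $\psi$,
\[
n\,\bE\big(\hat L(\phi)-2\ell\big)\le\bE\sup_\psi\sum_{i,j}\big(a_{ij}(\psi)-2a'_{ij}(\psi)\big).
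\]
By Sauer's lemma, $\zeta$ has at most $(2kn+1)^{pV}$ restrictions to the $2kn$ examples. Given the restriction, the indicators are determined by the signs of at most $2k^2n$ linear forms in the $k(p+1)$ entries of $(W,B)$. These forms have at most $(4k^2n+1)^{k(p+1)}$ sign patterns. So the number $\Pi$ of indicator patterns satisfies $\log\Pi\le Cp(V+k)\log(2kn)\le Cn\ell$.

Swap each example with its copy independently with probability $1/2$, which preserves the joint law. For $a,a'\in\{0,1\}$ we have $\frac12(e^{0.4(a-2a')}+e^{0.4(a'-2a)})\le1$. The exponential moment bound for a maximum then shows that the expected supremum is at most $2.5\log\Pi\le Cn\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(b)}

It suffices to give one construction for each of the four terms in $\mathcal E$, and to use the one for the largest term.

\paragraph{The terms $\sqrt{\ell/k}$ and $\sqrt{(\log M)/k}$.} We use the standard agnostic lower bound \cite[Chapter 5]{ab}. For every possibly randomized learner given $k$ i.i.d.\ pairs $(j,s)\in[m]\times\{\pm1\}$, there is a law of $(j,s)$ under which its expected error in predicting $s$ from $j$ exceeds the Bayes error by $c\min\{1,\sqrt{m/k}\}$.

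For the first term, take $m=\lfloor\ell\rfloor$, the identity encoder, and all predictors on $[m]$. Let each domain be a point mass at a random pair $(j,s)$. The encoder is $m$-censoring by Remark~\ref{rem:dom}, and the standard bound applies.

For the second, let $M\ge2$ and $m=\lfloor\log_2M\rfloor$. In domain $(j,s)$, the label $y$ is uniform and $x=(j,ys)$. The encoders are $\phi_g(j,b)=b\,g(j)$ for $g:[m]\to\{\pm1\}$, and $\cF$ contains only the identity. Each $\phi_g(x)$ is uniform in every domain, so $L=1$. The error of $\phi_g$ equals that of $g$ in predicting $s$. The error of an arbitrary classifier $h$ equals that of the randomized prediction $b\,h(j,b)$ with $b$ uniform. The standard bound applies again.

\medskip
The other two constructions share a framework. There are $N$ equally likely domains and a hidden uniform vector $s\in\{\pm1\}^N$. The label $y$ is uniform, the encoder is the identity, and $z$ has one real coordinate $z_\sigma$ for each $\sigma\in\{\pm1\}^N$. The predictors are $\sign z_\sigma$, so a discriminator reads at most $p$ coordinates. In domain $i$, the law of $z$ given $(y,s)$ depends only on $ys_i$. We reveal to the learner the seen indices and their signs $s_i$, which determine the seen domains. On an unseen domain, averaging over $s_i$ makes $z$ independent of $y$, so the learner has expected correlation zero there. It suffices to bound the excess error on average over $s$.

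\paragraph{The term $\log(e\ell)/p$.} Let $\gamma=\min\{1,(\log\ell)/p\}$ and $N=\lceil2k/\gamma\rceil$. In domain $i$, let $z_\sigma=y\epsilon_\sigma$, where the $\epsilon_\sigma$ are independent signs of mean $\gamma s_i\sigma_i$. The law of any $p$ or fewer coordinates is at most $(1+\gamma)^p\le\ell$ times the uniform law, so the encoder is $\ell$-censoring. The predictor $\sign z_s$ has correlation $\gamma$ in every domain. The learner's expected correlation is at most $k/N\le\gamma/2$. Its excess error is therefore at least $\gamma/4$, which is enough because $\log(e\ell)\le3\log\ell$.

\paragraph{The term $\log(e\ell)/\sqrt{p\log(e+k/p)}$.} If $p>k$, this is at most $2\sqrt{\ell/k}$, so assume $p\le k$. We add two kinds of decoy signal. Sparse Laplace decoys hide the domain from the discriminator, and Poisson decoys hide the label from the learner.

Let $\varphi$ be the standard normal density. Put $c_0=\frac43\varphi(4)$, $N=\lceil4k/c_0^2\rceil$ and $\rho=p/N\le1$. Let $U$ be standard Laplace with probability $\rho$, and zero otherwise. The sum of $U$ and an independent standard normal has density $g=(1-\rho)\varphi+\rho g_1$, where $g_1$ is the convolution of $\varphi$ with $e^{-|x|}/2$. We claim that
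\begin{equation}\label{eq:score}
|g'|\le Ag,\qquad A=C\sqrt{\log(e/\rho)}\ge2 .
\end{equation}
Indeed $|g_1'|\le g_1$, which proves the claim for $|x|\le A$. It also gives $g_1(x)\ge g_1(0)e^{-|x|}$. So if $C$ is large and $|x|>A$, then $|x|\varphi(x)\le\rho g_1(x)$, and hence $|g'(x)|\le2g(x)$.

Set $\gamma=\min\{1,(\log\ell)/(A\sqrt p)\}$ and $\nu=1/(2N\gamma^2)$. For each example, draw independently copies $U_j$ of $U$, Poisson variables $K_j^+,K_j^-$ of mean $\nu$, and standard normals $\xi_\sigma$. Define
\[
d_j=\gamma(K^+_j-K^-_j)+\frac{U_j}{\sqrt p},\qquad z^0_\sigma=\sum_{j=1}^Nd_j\sigma_j+\xi_\sigma .
\]
In domain $i$, let $z_\sigma=z^0_\sigma+\gamma ys_i\sigma_i$.

\emph{The encoder is $\ell$-censoring.} Fix $p$ distinct coordinates $\sigma^1,\dots,\sigma^p$, and let $Q$ be the law of $z^0$ on them. For domain $i$, consider the unit vector $u=(\sigma_i^1,\dots,\sigma_i^p)/\sqrt p$. On these coordinates, $z^0=(U_i+\xi\cdot u)u+v$, where $v$ is independent of the scalar $U_i+\xi\cdot u$. This scalar has density $g$, and passing from $z^0$ to $z$ shifts it by $\pm\gamma\sqrt p$. By \eqref{eq:score}, the law of $z$ on these coordinates is at most $e^{A\gamma\sqrt p}Q\le\ell Q$. Remark~\ref{rem:dom} applies.

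\emph{A good predictor exists.} We have $z_s=z_s^0+\gamma y$, and $z^0_s$ is symmetric. So $\sign z_s$ has correlation $\bP(|z^0_s|<\gamma)$ in every domain. The sum $\sum_jd_js_j$ has variance $N(2\nu\gamma^2+2\rho/p)=3$, so it lies in $[-3,3]$ with probability at least $2/3$. The correlation is therefore at least $\frac23\cdot2\gamma\varphi(4)=c_0\gamma$.

\emph{No learner matches it.} Fix the set $S$ of seen indices, their signs, and the learner's output $h$. Adding $\pm\gamma\sigma_i$ to every $z^0_\sigma$ is the same as increasing $K_i^\pm$ by one. A Poisson variable $K$ of mean $\nu$ satisfies $\bE H(K+1)=\bE[KH(K)]/\nu$ for bounded $H$. Hence the correlation of $h$ in domain $i$ is $\frac{s_i}{2\nu}\bE[h(z^0)(K_i^+-K_i^-)]$. By Cauchy--Schwarz, the seen domains contribute at most
\[
\frac1{2N\nu}\,\bE\Big|\sum_{i\in S}s_i(K_i^+-K_i^-)\Big|\le\frac{\sqrt{2k\nu}}{2N\nu}=\gamma\sqrt{\frac kN}\le\frac{c_0\gamma}2
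\]
to the correlation under $\mu$. The excess error is thus at least $c_0\gamma/4$. Since $A\le C\sqrt{\log(e+k/p)}$, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}

We drop the subscript $k$.

\paragraph{Sufficiency.} Compare the minimizer in \eqref{eq:est} with a pair $(f,\phi)$ in which $\phi$ is $\ell$-censoring. This gives $\herr(\hat h_\lambda)\le\herr(f\circ\phi)+\lambda\ell$ and $\hat L(\hat\phi_\lambda)\le\ell+1/\lambda$. By \eqref{eq:G} and the second bound of Theorem~\ref{thm:trace}, the expected excess error is at most
\[
\lambda\ell+C_0\sqrt{\frac{\ell+1/\lambda}{k}}+C_0\sqrt{\frac{\log(e\ell+e/\lambda)}{p}}+3\sqrt{\frac{\log M}{2k}} .
\]
This tends to zero under the three conditions.

\paragraph{Necessity.} If the conditions fail, one of the cases below holds along a subsequence. In each instance $y$ is uniform, $x=(x_0,x_1)$, and the encoders are $\phi_0(x)=x_0$ and $\phi_1(x)=x_1$. We take $x_0=y\epsilon$, where $\epsilon$ is an independent sign of mean $\eta$. The space $\cZ$ is the disjoint union of the two ranges, and every predictor acts as the identity on $x_0$. Thus $\hat L(\phi_0)=1$, and $\phi_0$ gives error $(1-\eta)/2$ in every domain. In particular, $\opt_2\le(1-\eta)/2$.

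\emph{Case 1: $\lambda\ge\lambda_0>0$.} There are two equally likely domains, indexed by $s=\pm1$, with $x_1=(y,s)$. The predictors on $x_1$ are its two coordinates. Then $\phi_1$ is $2$-censoring and $\opt_2=0$. Once both domains are seen, $\hat L(\phi_1)=2$, so the objective at $\phi_1$ is at least $2\lambda$. With $\eta=1-\lambda_0$, the objective at $\phi_0$ is $\lambda_0/2+\lambda<2\lambda$. The expected excess error tends to $\lambda_0/2$.

\emph{Case 2: $k\lambda\le K$, where $K\ge1$.} Put $a=1/(25K)$, $m=\lceil a^2k\rceil$ and $\eta=a/6$. The domain is a uniform pair $(j,s)\in[m]\times\{\pm1\}$, and $x_1=(j,ys)$. Allow all predictors on $x_1$. Each has $\err_\mu=1/2$. Remark~\ref{rem:dom} gives $\hat L(\phi_1)\le m$, so $\lambda\hat L(\phi_1)\le2Ka^2<a/12$ for large $k$.

The best training correlation is $X=\frac1k\sum_j|Y_j|$, where $Y_j=\sum_{i:j_i=j}s_i$. With $v=k/m\ge1$, we have $\bE Y_j^2=v$ and $\bE Y_j^4\le4v^2$. H\"older's inequality gives $\bE|Y_j|\ge\sqrt v/2$, so $\bE X\ge a/2$. By bounded differences, $X\ge a/3$ with probability tending to one. The training error of $\phi_1$ is then below that of $\phi_0$ by at least $a/12$. So $\phi_1$ is chosen, with excess error at least $a/12$.

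\emph{Case 3: $0<\lambda\to0$ and $p\le K\log(1/\lambda)$, where $K\ge1$.} Put $\gamma=1/(2K)$ and $\eta=\gamma/2$. There are $4k$ equally likely domains. The vector $x_1$ has a coordinate $y\epsilon_S$ for each $k$-element set $S\subseteq[4k]$. In domain $i$, the $\epsilon_S$ are independent signs, of mean $\gamma$ if $i\in S$ and mean $0$ otherwise. The predictors on $x_1$ are its coordinates. Each has correlation $\gamma/4$ under $\mu$, and at least one has correlation $\gamma$ on every seen domain. By Remark~\ref{rem:dom}, $\lambda\hat L(\phi_1)\le\lambda(1+\gamma)^p\le\sqrt\lambda$. Once $\sqrt\lambda<\gamma/4$, the encoder $\phi_1$ is chosen, with excess error at least $\gamma/8$. \qed

\medskip
The instance in Case 3 with $\gamma=1$ and $\eta=1/2$ gives the separation from ERM stated after the theorem.

\subsection{Proof of Theorem~\ref{thm:tail}}

A partial concept takes values in $\{0,1,*\}$. A class of partial concepts shatters a set if it realizes every $0/1$ pattern on it. We use the following theorem of Alon et al.\ \cite{ahhm}. If the largest shattered subset of $m\ge2$ points has size $d$, then there is a family of at most $\exp(Cd\log^2m)$ binary functions such that each concept agrees with one of them wherever it is not $*$. The next lemma is a sample-dependent form of a lemma in \cite{dhs}.

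\begin{lemma}\label{lem:partial}
Fix a class of partial concepts. Let $S$ consist of $k$ independent draws from a distribution $\nu$, and let $d(S)$ be the size of its largest shattered subset. With probability at least $1-\delta$, every concept $\chi$ that equals $0$ on all of $S$ satisfies
\[
\nu(\chi=1)\le\varepsilon(S):=C\log^2(2k)\,\big(d(S)+\log(2/\delta)\big)/k .
\]
\end{lemma}

\begin{proof}
Draw a second sample $S'$ of size $k$, and take $C$ large enough that $k\varepsilon(S)\ge8$. If some $\chi$ violates the claim, then by Chebyshev's inequality it equals $1$ on at least $k\varepsilon(S)/2$ points of $S'$ with probability at least $1/2$. It suffices to show that a concept with this behavior on $S$ and $S'$ exists with probability at most $\delta/2$.

Condition on the pool of $2k$ points, so that $S$ is a random half. Fix a largest shattered subset of the pool, of size $d^*$. By Hoeffding's inequality for sampling without replacement, $S$ contains fewer than $d^*/4$ of its points with probability at most $e^{-d^*/8}$. So $d^*\le4d(S)+8\log(4/\delta)$, except with probability $\delta/4$.

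Next apply the theorem of \cite{ahhm} to the pool. A binary function with at least $b$ ones vanishes on $S$ with probability at most $2^{-b}$. By a union bound, except with probability $\delta/4$, every concept vanishing on $S$ has fewer than $C'(d^*\log^2(2k)+\log(4/\delta))$ ones on $S'$, for a universal $C'$. For $C$ large, this is less than $k\varepsilon(S)/2$.
\end{proof}

Fix $\phi$. For $f\in\cF$ and a distribution $P$ on $\cX\times\{\pm1\}$, let $\chi_f(P)$ be $0$ if $\err_P(f\circ\phi)\le\tau$, $1$ if $\err_P(f\circ\phi)>\tau+\alpha$, and $*$ otherwise.

Suppose that $d\ge1$ of the $\hat\cD_i$ are shattered. Then for every choice of signs, some predictor has correlations on these $d$ distributions that differ from $1-2\tau-\alpha$ by at least $\alpha$ in the chosen directions. So their encodings have $R\ge\alpha$. Their adversarial loss is at most $\hat L(\phi)$, since the other heads can be disabled by their biases. Theorem~\ref{thm:trace} gives
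\[
\alpha\le C_0\sqrt{\hat L(\phi)/d}+C_0\sqrt{\log(e\hat L(\phi))/p}.
\]
Under the width condition the last term is at most $\alpha/2$, so $d\le4C_0^2\hat L(\phi)/\alpha^2$.

For each $\phi$, apply Lemma~\ref{lem:partial} to $\hat\cD_1,\dots,\hat\cD_k$ with failure probability $\delta/M$. This bounds the probability that the empirical error on a fresh domain exceeds $\tau+\alpha$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{kb}. So a domain with true error above $\tau+\alpha+1/n$ has empirical error above $\tau+\alpha$ with probability at least $1/2$. The theorem follows after doubling the constant. \qed

\subsection{Proof of Theorem~\ref{thm:probe}}

\paragraph{Upper bound.} Follow Section~\ref{sec:pftrace} with $P_i=\cD_i$, $p=b_k$ and $f_\sigma=\sign g_\sigma$, where $g_\sigma$ is affine. We may assume that $g_\sigma\ne0$ almost surely in each seen domain. A small shift of the offset ensures this, with an arbitrarily small change in the correlations.

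In the proof of Lemma~\ref{lem:code}, take $\beta=1$, so that the list of $v$ is $\{j:w_j=v\}$. Give head $j$ the affine score $\sum_a\sigma_j^ag_{\sigma^a}(z)$. If $\zeta(z)=w_i$, then head $i$ scores $\sum_a|g_{\sigma^a}(z)|$ and strictly beats every head with $w_j\ne w_i$. Thin the heads as before, and let the biases of the dropped heads tend to $-\infty$. This proves Lemma~\ref{lem:code} for $\beta=1$ with $L^{\rm lin}$ in place of $L$.

Since $q_1(u)=((1+u)/2)^p$, the choice $t=1$ gives
\[
(1+\bE T)^p\le\bE(1+T)^p\le2e\ell\,(p2^p/k+e)\le21\ell .
\]
Hence $R(\cD_{1:k})\le(21\ell)^{1/b_k}-1$. The expected gap is at most $\bE R(\cD_{1:k})$, by the symmetrization in Section~\ref{sec:pfupper}.

\paragraph{Lower bound.} Fix $0<\gamma<\ell^{1/\log_2k}-1$ and put $\theta=\log_2(1+\gamma)$. Then $\theta\in(0,1)$ and $k^\theta<\ell$. Take $N$ equally likely domains and $d=2^N$ coordinates, indexed by $\sigma\in\{\pm1\}^N$. In domain $i$, let
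\[
z_\sigma=y\,\epsilon_\sigma\,e^{HU_\sigma},
\]
where $y$ is a uniform sign, $\epsilon_\sigma$ is a sign of mean $\gamma\sigma_i$, $U_\sigma$ is uniform on $[0,1]$, and all are independent. If $\sigma$ is $+1$ exactly on the seen indices, then $\sign z_\sigma$ has gap at least $\gamma(1-k/N)$. We show that $L^{\rm lin}\le\ell$ for large $H$. The bound then follows by letting $N\to\infty$ and increasing $\gamma$.

Fix $W$ and $B$. The difference of two scores is a sum of at most $d+1$ terms, including the constant. The magnitudes of two given nonzero terms are within a factor $2d$ of each other with probability at most $2\log(2d)/H$. So, outside an event of probability $\eta_H\le2k^2(d+1)^2\log(2d)/H$, each difference is identically zero or has the sign of its largest term. This event depends only on the $U_\sigma$, whose law is the same in all domains.

Condition on values of the $U_\sigma$ outside this event. Each comparison between two heads is then constant or decided by the sign of one coordinate. The decision regions therefore partition the cube of sign vectors into at most $k$ subcubes. A subcube of uniform measure $u=2^{-j}$ has probability at most $((1+\gamma)/2)^j=u^{1-\theta}$ in any domain. The uniform measures $u_i$ of the regions sum to one, so concavity gives $\sum_iu_i^{1-\theta}\le k^\theta$. Thus $L^{\rm lin}\le k^\theta+k\eta_H$, which is at most $\ell$ for large $H$.

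The limits in the theorem follow because $b_k/\log_2k\to1$. \qed

\subsection{Proof of Proposition~\ref{prop:ce}}

Take $N\ge k/\varepsilon$ equally likely domains. In domain $i$, let $y$ be uniform and $z_\sigma=y\sigma_i$ for $\sigma\in\{\pm1\}^N$. The encoder is the identity and the predictors are the coordinates. The coordinate whose index $\sigma$ is $+1$ exactly on the seen domains has $\herr=0$ and $\err_\mu\ge1-k/N$.

Every feature has mean zero in every domain. The loss $-\log\mathrm{softmax}_i(W\zeta+B)$ is convex in $\zeta$, so by Jensen's inequality its mean in the $i$th seen domain is at least $-\log\mathrm{softmax}_i(B)$. The average of these $k$ numbers is at least $\log k$. \qed

\end{document}
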